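# On the cost of making learned auctions exactly truthful

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-item auctions learned from samples are often only $\varepsilon$-Bayesian incentive compatible ($\varepsilon$-BIC): a bidder may gain up to $\varepsilon$ by lying. The standard transformations that remove this error take time exponential in the number of items. We give one that runs in expected polynomial time. For $n$ additive bidders with values in $[0,1]$ for $m$ items, arbitrarily correlated across items, it loses $O(nm\sqrt{\varepsilon\log(e/\varepsilon)})$ in revenue and welfare. We also determine the trade-off between cost and loss. Up to polynomial factors, a loss of $\eta nm$ is achievable at cost $\exp(O(\varepsilon\eta^{-2}\log(1/\eta)))$ and requires cost $\exp(\Omega(\varepsilon\eta^{-2}))$, for all small $\eta\ge10\sqrt{\varepsilon/m}$.

## 1 Introduction

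A seller who does not know the distribution of the bidders' values can learn an auction from samples. With independent items, polynomially many samples suffice to learn a nearly optimal auction (Gonczarowski and Weinberg, 2018), and related results hold for graphical models (Brustle et al., 2020). These auctions are only $\varepsilon$-BIC. Their revenue guarantees therefore assume that bidders pass up profitable lies.

The usual remedy is an $\varepsilon$-BIC to BIC transformation (Daskalakis and Weinberg, 2012; Rubinstein and Weinberg, 2015). It gives an exactly truthful auction and loses $O(n\sqrt{m\varepsilon})$ in revenue. However, it solves a matching problem that is at least as large as the type space, and hence exponential in $m$.

Gonczarowski and Weinberg asked whether polynomially many *samples* are enough for such a transformation. Maheshwari, Weinberg and Xue answered positively for additive bidders with independent items (see the account in arXiv:2612.35189). To our knowledge, it has remained open whether polynomial *time*, or even polynomially many queries to the given auction, can be enough. There was reason for doubt. Making a general allocation algorithm truthful while preserving its welfare takes exponentially many queries, even for one additive bidder (Gergatsouli et al., 2019).

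We settle the question by:

- constructing a transformation that runs in expected time $\mathrm{poly}(n,m,1/\varepsilon)$, allows any correlation between items, and loses $O(nm\sqrt{\varepsilon\log(e/\varepsilon)})$ (Theorem 5.2);
- proving a query lower bound which shows that this loss is optimal at polynomial cost, up to logarithmic factors (Theorem 6.1).

Thus the extra factor $\sqrt m$ over the exponential-time guarantee is unavoidable. The two bounds also agree between the polynomial and exponential regimes, up to a logarithm in the exponent.

The nearest earlier algorithm is that of Cai et al. (2021), which builds on the Bernoulli factory method of Dughmi et al. (2017). It handles general valuations, in time polynomial in the number of types. We use linear valuations to make the time polynomial in the dimension of the type space. Appendix B compares the assumptions.

Our construction has three steps. We (i) extract an exactly convex price function for each bidder, (ii) clear one joint market in which the true bids are hidden among samples, and (iii) remove the remaining numerical error with a correction that is linear in the allocation rule.

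## 2 Background

There are $n$ bidders and $m$ items. Bidder $i$ has a type $t_i\in T=[0,1]^m$ drawn from an unknown distribution $D_i$, independently of the other bidders. We write $D=\prod_iD_i$ and assume nothing about the individual $D_i$. All maps are taken to be measurable. Proofs are collected in Appendix A.

### 2.1 Auctions and incentives

An allocation is a matrix $x$ in a compact set $X\subseteq[0,1]^{n\times m}$, and it is worth $t_i\cdot x_i$ to bidder $i$. We assume that:

1. $X$ is closed under replacing a row by zero;
2. $X$ contains each matrix $e_{ij}$, which gives item $j$ to bidder $i$ and allocates nothing else;
3. linear functions can be maximised over $X$ in polynomial time, or by an oracle.

These conditions hold for ordinary additive bidders. They also cover unit-demand bidders, for whom $X$ is the set of matchings.

A mechanism $M$ maps reports to a random allocation and random payments. Let $x_i(t)$ and $p_i(t)$ be the expected allocation and payment of bidder $i$ when she reports $t$ and the other reports follow $D_{-i}$. We call these *interim* quantities, and put $u_i(t)=t\cdot x_i(t)-p_i(t)$. The mechanism is *$\varepsilon$-BIC* if

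$$u_i(t)\ge t\cdot x_i(s)-p_i(s)-\varepsilon\qquad\text{for all }i\text{ and all }s,t\in T.$$

It is *BIC* if this holds with $\varepsilon=0$, and *individually rational* (IR) if every $u_i\ge0$. Its revenue and welfare are

$$\mathrm{Rev}(M)=\sum_i\mathbb E\,p_i(t_i),\qquad \mathrm{Wel}(M)=\sum_i\mathbb E\,t_i\cdot x_i(t_i).$$

In a BIC mechanism, $u_i$ is convex with subgradient $x_i$, so

$$u_i(t)-u_i(0)=\int_0^1t\cdot x_i(rt)\,dr.\tag{1}$$

### 2.2 Transformations

A transformation receives $\varepsilon$ and the reports. It may query $M$ at any profile and draw samples from $D$. It then outputs an allocation and payments. As in Dughmi et al. (2017) and Cai et al. (2021), the samples are part of its internal randomness and are not shown to the bidders.

An input $(M,D)$ is *admissible* if $M$ is $\varepsilon$-BIC and IR under $D$, with payments in $[0,m]$. A transformation is *valid* if it defines a BIC and IR mechanism for every admissible input. Its *cost* is the expected number of queries, samples, optimisation calls and real arithmetic operations, in the worst case over admissible inputs and reports.

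### 2.3 Sampling tools

We use three published results.

**Isoperimetry** (Applegate and Kannan, 1991). Let $f$ be log-concave on a convex body of diameter $R$, partitioned into measurable sets $K_1,K_2,K_3$ with $\mathrm{dist}(K_1,K_2)\ge r$. Then $\int_{K_3}f\ge(r/R)\min\{\int_{K_1}f,\int_{K_2}f\}$.

**Conductance** (Sinclair and Jerrum, 1989). A finite lazy reversible chain with stationary law $\pi$ and conductance $\phi$ is within total variation distance $e^{-S\phi^2/2}/\min_s\pi(s)$ of $\pi$ after $S$ steps.

**Linear Bernoulli factory** (Huber, 2016). Let $C>1$ and $\gamma\in(0,1)$ be known. From a coin with unknown bias $p\le(1-\gamma)/C$, one can generate a coin with bias exactly $Cp$, using at most $9.5\,C/\gamma$ flips in expectation.

## 3 Convex prices from approximate truthfulness

Fix an integer $\beta\ge1$, which governs the trade-off between cost and loss, and put

$$\Delta=\varepsilon+\frac m\beta\log(e\beta),\qquad\kappa=\sqrt{\Delta/m}.$$

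We assume $\Delta\le m$. Otherwise, allocating and charging nothing already meets the guarantee of Theorem 5.2.

The best utility that type $t$ can obtain from $M$, and the price that $M$ implicitly puts on a lottery $\ell\in[0,1]^m$, are

$$\bar u_i(t)=\sup_{s\in T}\{t\cdot x_i(s)-p_i(s)\},\qquad c_i(\ell)=\max_{t\in T}\{t\cdot\ell-\bar u_i(t)\}.$$

Admissibility gives $0\le u_i\le\bar u_i\le u_i+\varepsilon$. The function $c_i$ is 1-Lipschitz in $\|\cdot\|_1$, and the definitions give

$$c_i(0)\le0,\qquad c_i(x_i(t))\le p_i(t),\qquad t\cdot\ell-c_i(\ell)\le u_i(t)+\varepsilon.\tag{2}$$

Computing $c_i$ to an accuracy much finer than $\varepsilon$ would require a search over all reports. We replace it by a function that we can access to any accuracy. Divide $T$ into cubes of side $1/(\beta m)$, let $\Gamma$ be the set of their centres, and define

$$P_i(\ell)=\frac1\beta\log\Big(\frac1{|\Gamma|}\sum_{s\in\Gamma}e^{\beta(s\cdot\ell-u_i(s))}\Big).$$

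This function is convex even though $u_i$ need not be.

**Proposition 3.1 (Computable convex prices).** *For every $\ell\in[0,1]^m$:*

*(i) $c_i(\ell)-\frac m\beta\log(e\beta)\le P_i(\ell)\le c_i(\ell)+\varepsilon$, and $0\preceq\nabla^2P_i(\ell)\preceq\frac{\beta m}4I$;*

*(ii) for any $\zeta\in(0,1)$, the vector $\nabla P_i(\ell)$ can be estimated with expected absolute error at most $\zeta$ in each coordinate, at cost $\mathrm{poly}(n,m,\beta,1/\zeta)\,e^{6\beta\varepsilon}$.*

The proof is in Appendix A.1.

The prices that we use are

$$C_i(\ell)=(1-\kappa)P_i(\ell)+\frac{\|\ell\|_2^2}{2\beta},\qquad\text{so that}\qquad|C_i-(1-\kappa)c_i|\le\Delta.\tag{3}$$

The discount $1-\kappa$ is the usual way to steer nearly indifferent bidders towards expensive options (Daskalakis and Weinberg, 2012).

## 4 Clearing the market in a pool of samples

If each bidder bought her favourite lottery at these prices, the demands might not be jointly feasible. We therefore clear a market with many sampled copies of every bidder.

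### 4.1 The pool

Let $J$ be the least prime with $J\ge\max\{n,\beta^2\}$. A *copy* is a pair $a=(i,k)$ with $k\in\mathbb Z_J$, and we write $C_a=C_i$ and $c_a=c_i$. For each $(b_0,b_1)\in\mathbb Z_J^2$ there is a *market* consisting of the copies $(i,b_0+ib_1)$, $i=1,\dots,n$. Every copy lies in $J$ markets, and two distinct markets share at most one copy.

A *table* assigns a lottery $y^e\in\mathrm{conv}(X)$ to each market $e$. It gives copy $a=(i,k)$ the average allocation $\ell_a=\frac1J\sum_{e\ni a}y^e_i$. Let $\mathcal L$ be the compact convex set of vectors $\ell=(\ell_a)_a$ that arise from tables. For an array $\mathbf t=(t_a)_a$ of vectors in $\mathbb R^m$, define

$$\Psi(\ell;\mathbf t)=\sum_a\big(t_a\cdot\ell_a-C_a(\ell_a)\big),\qquad\Phi(\mathbf t)=\max_{\ell\in\mathcal L}\Psi(\ell;\mathbf t).$$

The objective is $1/\beta$-strongly concave. Hence its maximiser $\ell^*(\mathbf t)$ is unique and $\beta$-Lipschitz in $\mathbf t$, and $\Phi$ is convex with $\nabla\Phi=\ell^*$.

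> **Algorithm 1: Pooled allocation**
>
> **Input:** reports $t_1,\dots,t_n\in\mathbb R^m$ and an accuracy $\delta\in(0,1)$.
>
> 1. Draw a market $e$ uniformly and assign the reports to its copies.
> 2. Give every other copy $(i,k)$ an independent sample from $D_i$.
> 3. Without using $e$, compute a table whose averages $\hat\ell$ satisfy $\mathbb E\|\hat\ell-\ell^*(\mathbf t)\|_2\le\delta$.
> 4. Return an allocation drawn from the lottery $y^e$.

### 4.2 Incentives and revenue

Let $\alpha_i(t)$ be bidder $i$'s interim allocation under Algorithm 1. Let $F_i(t)$ be the expectation of $\Phi$ when a uniformly chosen copy of bidder $i$ has type $t$ and all other copies are sampled. Then $F_i$ is convex on $\mathbb R^m$ and has a $\beta$-Lipschitz gradient.

**Proposition 4.1 (The allocation is nearly a gradient).** *Algorithm 1 can be run at cost $\mathrm{poly}(n,m,\beta,1/\delta)\,e^{6\beta\varepsilon}$, and $\|\alpha_i(t)-\nabla F_i(t)\|_\infty\le\delta$ for all $t\in\mathbb R^m$.*

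The proof is in Appendix A.2.

No sampling error of order $J^{-1/2}$ appears in this bound. Given the array, a bidder's true opponents are equally likely to occupy any of her $J$ markets. The average $\hat\ell_a$ is therefore an exact conditional expectation.

Hiding a bid among replicas is due to Hartline et al. (2011), who treat each bidder separately. Averaging over the hidden position of a true sample is also what makes conditional importance sampling unbiased (Andrieu et al., 2010; Olmin et al., 2024).

In view of (1), the revenue and welfare associated with the ideal rules $\nabla F_i$ are

$$\mathrm{Rev}(F)=\sum_i\mathbb E\big[t_i\cdot\nabla F_i(t_i)-F_i(t_i)+F_i(0)\big],\qquad\mathrm{Wel}(F)=\sum_i\mathbb E\,t_i\cdot\nabla F_i(t_i).$$

**Proposition 4.2 (Revenue and welfare of the pool).** *We have $\mathrm{Rev}(F)\ge\mathrm{Rev}(M)-6n\sqrt{m\Delta}$ and $\mathrm{Wel}(F)\ge\mathrm{Wel}(M)-3n\sqrt{m\Delta}$.*

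The proof is in Appendix A.3.

## 5 From approximate to exact gradients

It remains to remove the error $\delta$. We cannot evaluate $F_i$ exactly, but we can estimate linear functionals of $\alpha_i$ without bias. We therefore build a convex potential that depends on $\alpha_i$ only through such a functional.

Set

$$\tau=\frac1{4\beta},\qquad\mu=\frac\tau{nm},\qquad\sigma=\frac\mu{32\beta m},\qquad\delta=\frac{\mu\sigma^2}{200m^2}.$$

Let $z\in[-1,1]^m$ have independent coordinates with density $\varphi(r)=\frac{35}{32}(1-r^2)_+^3$, the law of the median of seven uniform variables on $[-1,1]$. Define

$$G_i(t)=\int_0^1t\cdot\alpha_i(rt)\,dr,\qquad\tilde G_i(t)=\mathbb E\,G_i(t-\sigma z),$$

$$V_i(t)=(1-\tau)\tilde G_i(t)+\frac\mu8\sum_j(3t_j+t_j^2),$$

$$\rho_{ij}(t)=\frac38+\frac{t_j}4+\frac{1-\tau}\mu\big(\partial_j\tilde G_i(t)-\alpha_{ij}(t)\big).$$

In these formulas $t_j$ is the $j$th coordinate of a single type $t$.

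**Proposition 5.1 (Exact correction).** *On $T$, the function $V_i$ is convex and $\rho_{ij}\in[1/4,3/4]$. A coin with bias exactly $\rho_{ij}(t)$ can be generated from $\mathrm{poly}(n,m,\beta)$ runs of Algorithm 1 in expectation.*

The proof is in Appendix A.4.

> **Algorithm 2: Truthful auction**
>
> **Input:** reports $t_1,\dots,t_n\in T$.
>
> 1. With probability $1-\tau$, let $x$ be the output of Algorithm 1. Otherwise, draw $(i,j)$ uniformly, and let $x=e_{ij}$ with probability $\rho_{ij}(t_i)$ and $x=0$ with the remaining probability.
> 2. For each $i$, draw $r$ uniformly from $[0,1]$ and simulate Step 1 on $(rt_i,t_{-i})$. Let $x_i'$ be row $i$ of the result.
> 3. Allocate $x$ and charge bidder $i$ the amount $t_i\cdot(x_i-x_i')$.

The quadratic term in $V_i$ plays the role of a small strictly truthful component, as in Nissim et al. (2012). Step 2 is the standard sampling of the payment integral (Archer et al., 2003). A realised payment can be negative, but interim payments are not.

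**Theorem 5.2 (Fast and exact transformation).** *Algorithm 2 is a valid transformation with cost $\mathrm{poly}(n,m,\beta)\,e^{6\beta\varepsilon}$. A truthful bidder has nonnegative utility in every realisation. Revenue and welfare each fall short of those of $M$ by at most $7n\sqrt{m\Delta}$.*

*In particular, for $\varepsilon\le1$ and $\beta=\lceil1/\varepsilon\rceil$, the cost is $\mathrm{poly}(n,m,1/\varepsilon)$ and the loss is at most*

$$10\,nm\sqrt{\varepsilon\log(e/\varepsilon)}.$$

The proof is in Appendix A.5.

The theorem applies to any class of priors. Suppose that admissible $\varepsilon$-BIC auctions for the class can be learned and run in time $\mathrm{poly}(n,m,1/\varepsilon)$. Then exactly BIC auctions, which draw samples when run, can also be learned and run in expected polynomial time. The learner's success probability is unchanged, and the extra revenue loss can be any inverse polynomial.

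## 6 Limits of fast transformations

The factor $e^{6\beta\varepsilon}$ comes from the mixing time of one particular Markov chain. The next result shows that every transformation pays a similar factor.

**Theorem 6.1 (Query lower bound).** *Let $X=\{0,1\}^{n\times m}$ and $0<\eta\le1/100$. Consider a valid transformation that uses at most $q\ge1$ queries and samples in expectation, with unlimited computation. If*

$$\log(qm/\eta)\le10^{-9}\min\{m,\varepsilon/\eta^2\},$$

*then it loses at least $\eta nm/80$ in revenue on some admissible input. That input can be taken to be exactly BIC.*

The proof is in Appendix A.6.

For $n=1$, this is the ordinary setting of one additive buyer. The hard auction offers a personal discount to each of many random types. A transformation with few queries cannot exclude a nearby hidden offer whose discount differs by $\varepsilon$. To stay truthful in that case, it must react only weakly to the size of a discount. It then forfeits the revenue that the discounts generate.

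Random personalised bundles appear in Dughmi et al. (2014), and hidden-set arguments in Gergatsouli et al. (2019). Chaining many indistinguishable steps resembles the smoothing lower bound of Kornowski and Shamir (2022).

**Corollary 6.2 (Cost against loss).** *Let $10\sqrt{\varepsilon/m}\le\eta\le10^{-4}$. In the worst case over $X$, the least cost of a valid transformation with revenue loss at most $\eta nm$ lies between*

$$\frac\eta m\exp\Big(\Omega\Big(\frac\varepsilon{\eta^2}\Big)\Big)\qquad\text{and}\qquad\mathrm{poly}\Big(n,m,\frac1\eta\Big)\exp\Big(O\Big(\frac\varepsilon{\eta^2}\log\frac1\eta\Big)\Big).$$

The lower bound is Theorem 6.1 with $100\eta$ in place of $\eta$. For the upper bound, choose $\beta=O(\eta^{-2}\log(1/\eta))$ with $\log(e\beta)/\beta\le\eta^2/100$. Then $\Delta\le m\eta^2/50$, and Theorem 5.2 applies.

## 7 Conclusion

We showed that an approximately truthful auction with linear valuations can be made exactly truthful in expected polynomial time, from samples and black-box queries. No independence between items is needed. We also found the price of this speed: up to logarithmic factors, the best revenue loss at polynomial cost is $nm\sqrt\varepsilon$, while exponential cost achieves $n\sqrt{m\varepsilon}$.

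Two questions remain. One is whether the factor $\log(1/\eta)$ in Corollary 6.2 can be removed. The other is whether a smaller loss is possible in polynomial time for independent items, since our hard distributions are correlated.

## References

- C. Andrieu, A. Doucet and R. Holenstein. Particle Markov chain Monte Carlo methods. *JRSS B*, 2010.
- D. Applegate and R. Kannan. Sampling and integration of near log-concave functions. *STOC*, 1991.
- A. Archer, C. Papadimitriou, K. Talwar and É. Tardos. An approximate truthful mechanism for combinatorial auctions with single parameter agents. *SODA*, 2003.
- J. Brustle, Y. Cai and C. Daskalakis. Multi-item mechanisms without item-independence: learnability via robustness. *EC*, 2020.
- Y. Cai, A. Oikonomou, G. Velegkas and M. Zhao. An efficient ε-BIC to BIC transformation and its application to black-box reduction in revenue maximization. *SODA*, 2021.
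- C. Daskalakis and S. M. Weinberg. Symmetries and optimal multi-dimensional mechanism design. *EC*, 2012.
- S. Dughmi, L. Han and N. Nisan. Sampling and representation complexity of revenue maximization. *WINE*, 2014.
- S. Dughmi, J. Hartline, R. Kleinberg and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. *STOC*, 2017.
- E. Gergatsouli, B. Lucier and C. Tzamos. The complexity of black-box mechanism design with priors. *EC*, 2019.
- Y. Gonczarowski and S. M. Weinberg. The sample complexity of up-to-ε multi-dimensional revenue maximization. *FOCS*, 2018.
- J. Hartline, R. Kleinberg and A. Malekian. Bayesian incentive compatibility via matchings. *SODA*, 2011.
- M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combinatorics, Probability and Computing*, 2016.
- G. Kornowski and O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. *JMLR*, 2022.
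- Maheshwari, Weinberg and Xue. Cited as described in *Query lower bounds for black-box dominant-strategy truthful reductions*, arXiv:2612.35189, 2026 (reference 18 there).
- K. Nissim, R. Smorodinsky and M. Tennenholtz. Approximately optimal mechanism design via differential privacy. *ITCS*, 2012.
- A. Olmin, J. Lindqvist, L. Svensson and F. Lindsten. On the connection between noise-contrastive estimation and contrastive divergence. *AISTATS*, 2024.
- A. Rubinstein and S. M. Weinberg. Simple mechanisms for a subadditive buyer and applications to revenue monotonicity. *EC*, 2015.
- A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation*, 1989.

## A Theoretical derivations

### A.1 Proof of Proposition 3.1

Drop the index $i$ and fix $\ell$. Put $g(s)=\beta(s\cdot\ell-u(s))$ and $\bar g(s)=\beta(s\cdot\ell-\bar u(s))$. The function $\bar u$ is a supremum of affine functions with slopes in $[0,1]^m$. Hence $\bar g$ is concave and $\beta$-Lipschitz in $\|\cdot\|_1$. Moreover,

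$$\bar g\le g\le\bar g+\beta\varepsilon,\qquad\max_T\bar g=\beta c(\ell).\tag{4}$$

**Part (i).** The upper bound on $P$ follows from (4). For the lower bound, divide $T$ into $\beta^m$ cubes of side $1/\beta$. A cube that contains a maximiser of $\bar g$ holds a fraction $\beta^{-m}$ of $\Gamma$, and $g\ge\beta c(\ell)-m$ on it. Thus $\beta P(\ell)\ge\beta c(\ell)-m-m\log\beta$.

Let $\pi\propto e^g$ on $\Gamma$. Then $\nabla P(\ell)=\mathbb E_\pi s$ and $\nabla^2P(\ell)=\beta\,\mathrm{Cov}_\pi(s)$. The covariance has trace at most $m/4$, which gives the Hessian bound.

**Part (ii).** Consider the Metropolis chain for $\pi$ that proposes each adjacent grid point with probability $1/(4m)$. It is lazy and reversible. Let $\omega=1/(\beta m)$ be the side of a grid cell. Within a cell, $\bar g$ differs from its value at the centre by at most $1/2$.

Take $A\subset\Gamma$. Apply isoperimetry to $e^{\bar g}$ on $T$, with $K_3$ the $r/2$-neighbourhood of the faces between the cells of $A$ and those of $A^c$. Letting $r\to0$ gives

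$$e^{1/2}\omega^{m-1}\sum_{s\in A,\ s'\notin A,\ s\sim s'}\min\{e^{\bar g(s)},e^{\bar g(s')}\}\ \ge\ \frac{e^{-1/2}\omega^m}{\sqrt m}\min\Big\{\sum_Ae^{\bar g},\sum_{A^c}e^{\bar g}\Big\}.$$

By (4), the conductance is at least $e^{-1-\beta\varepsilon}/(4\beta m^{5/2})$. Since $\varepsilon\le m$, we also have $\log(1/\min\pi)\le m\log(\beta m)+2\beta m$. So the chain is within $\zeta/4$ of $\pi$ after $S=\mathrm{poly}(m,\beta,1/\zeta)\,e^{2\beta\varepsilon}$ steps.

To simulate a step, estimate $u$ at the current and proposed points. Each estimate averages $N$ queries to $M$ with freshly sampled opponents, and has expected absolute error at most $m/\sqrt N$. The map $r\mapsto\min\{1,e^r\}$ is 1-Lipschitz, so each transition changes by at most $2\beta m/\sqrt N$ in total variation.

With $N=\lceil(8S\beta m/\zeta)^2\rceil$, the simulated endpoint is within $\zeta/2$ of $\pi$. The mean of $\lceil\zeta^{-2}\rceil$ independent endpoints then has bias and standard deviation at most $\zeta/2$ in each coordinate. The number of queries is $O(SN\zeta^{-2})$, as claimed. ∎

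### A.2 Proof of Proposition 4.1

**Computing the table.** Let $d_0=nJm$, so that $\mathcal L\subseteq[0,1]^{d_0}$. A linear function on $\mathcal L$ separates over markets, and can be maximised with $J^2$ optimisation calls over $X$.

We run the Frank–Wolfe method from $\ell^0=0$. At step $r$, we estimate $\nabla\Psi(\ell^r)$ by Proposition 3.1, find a maximiser $v^r\in\mathcal L$ of the estimated linear function, and set

$$\ell^{r+1}=\ell^r+\gamma_r(v^r-\ell^r),\qquad\gamma_r=\frac2{r+2}.$$

This maintains a table whose entries are explicit lotteries over $X$.

Let $h_r=\Phi(\mathbf t)-\Psi(\ell^r;\mathbf t)$, and let $\xi_r$ be the error in the gradient, so that $\mathbb E\|\xi_r\|_1\le d_0\zeta$. The choice of $v^r$ and concavity give

$$\nabla\Psi(\ell^r)\cdot(v^r-\ell^r)\ge\nabla\Psi(\ell^r)\cdot(\ell^*-\ell^r)-\|\xi_r\|_1\ge h_r-\|\xi_r\|_1.$$

The gradient of $\Psi$ is $2\beta m$-Lipschitz, so

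$$\mathbb Eh_{r+1}\le(1-\gamma_r)\mathbb Eh_r+\gamma_rd_0\zeta+\gamma_r^2\beta md_0.$$

By induction, $\mathbb Eh_r\le d_0\zeta+4\beta md_0/(r+2)$ for $r\ge1$. Take $\zeta=\delta^2/(4\beta d_0)$ and $r=\lceil16\beta^2md_0/\delta^2\rceil$. Strong concavity then yields $\mathbb E\|\ell^r-\ell^*\|_2^2\le2\beta\,\mathbb Eh_r\le\delta^2$ for every array $\mathbf t$.

**The interim rule.** Let bidder $i$ report $t$, and let the other reports follow $D_{-i}$. Condition on the copy $a$ that receives her report, which is uniform among her $J$ copies. The market $e$ is then uniform among the $J$ markets containing $a$.

Whichever market it is, all entries of the array other than $t_a=t$ are independent draws from their priors. So $e$ is independent of the array, and therefore of the computed table. It follows that

$$\alpha_i(t)=\mathbb E\,y_i^e=\mathbb E\,\frac1J\sum_{e'\ni a}y_i^{e'}=\mathbb E\,\hat\ell_a.$$

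Under the same law of the array, $\nabla F_i(t)=\mathbb E\,\ell_a^*$. The two vectors differ by at most $\delta$. ∎

### A.3 Proof of Proposition 4.2

Let the whole array be sampled, and put $\bar c=\frac1J\sum_a\mathbb E\,c_a(\ell_a^*)$. Note that $\mathrm{Wel}(F)=\frac1J\sum_a\mathbb E\,t_a\cdot\ell_a^*$.

Consider the table that runs $M$ in every market, and call its averages $\ell^M$. The $J$ markets containing $a=(i,k)$ have disjoint sets of opponents. Given $t_a$, the vector $\ell_a^M$ is thus an average of $J$ independent vectors in $[0,1]^m$ with mean $x_i(t_a)$. By (2) and the Lipschitz property of $c_i$,

$$\mathbb E\,c_a(\ell_a^M)\le\mathbb E\,p_i(t_a)+\frac m{2\sqrt J}\le\mathbb E\,p_i(t_a)+\frac m{2\beta}.$$

Since $\Psi(\ell^*;\mathbf t)\ge\Psi(\ell^M;\mathbf t)$, the bound in (3) gives

$$\mathrm{Wel}(F)-(1-\kappa)\bar c\ \ge\ \mathrm{Wel}(M)-(1-\kappa)\mathrm{Rev}(M)-2n\Delta-\frac{nm}{2\beta}.\tag{5}$$

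The last inequality in (2) gives

$$\mathrm{Wel}(F)-\bar c\le\mathrm{Wel}(M)-\mathrm{Rev}(M)+n\varepsilon.$$

Subtract this from (5) and use $\varepsilon+m/(2\beta)\le\Delta$. The result is

$$\bar c\ge\mathrm{Rev}(M)-3n\Delta/\kappa.\tag{6}$$

Inserting (6) into (5) shows that $\mathrm{Wel}(F)\ge\mathrm{Wel}(M)-3n\Delta/\kappa$, which is the welfare claim.

For the revenue, replace $\ell_a^*$ by zero and keep all other averages. This stays in $\mathcal L$ by the first assumption on $X$. Therefore

$$\Phi(0,\mathbf t_{-a})\ge\Phi(\mathbf t)-t_a\cdot\ell_a^*+C_a(\ell_a^*)-C_a(0).$$

Using (3) and $c_a(0)\le0$, we obtain

$$\mathrm{Rev}(F)=\frac1J\sum_a\mathbb E\big[t_a\cdot\ell_a^*-\Phi(\mathbf t)+\Phi(0,\mathbf t_{-a})\big]\ge(1-\kappa)\bar c-2n\Delta.$$

By (6) and $\mathrm{Rev}(M)\le nm$, the loss is at most $\kappa nm+3n\Delta/\kappa+2n\Delta\le6n\sqrt{m\Delta}$. ∎

### A.4 Proof of Proposition 5.1

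**Convexity and range.** Drop the index $i$, and write $G=F-F(0)+E$. By Proposition 4.1, $|E(y)|\le\delta\|y\|_1\le2m\delta$ on $[-1,2]^m$.

The density $\varphi$ is twice continuously differentiable on $\mathbb R$, with $|\varphi'|\le2$, $\int|\varphi'|\le3$ and $\int|\varphi''|\le9$. Write a tilde for smoothing by $\sigma z$. Differentiating the kernel shows that, on $T$,

$$|\partial_j\tilde E|\le\frac{6m\delta}\sigma,\qquad|\partial_j\partial_k\tilde E|\le\frac{18m\delta}{\sigma^2}.$$

The function $\tilde F$ is convex. Hence $\nabla^2\tilde G\succeq-18m^2\delta\sigma^{-2}I\succeq-\frac\mu4I$, and $V$ is convex on $T$.

Since $\nabla F$ is $\beta$-Lipschitz, $\|\nabla\tilde F-\nabla F\|_\infty\le\beta\sigma\sqrt m$. Thus

$$|\partial_j\tilde G-\alpha_j|\le\frac{6m\delta}\sigma+\beta\sigma\sqrt m+\delta\le\frac\mu8,$$

which places $\rho_j$ in $[1/4,3/4]$.

**An unbiased estimate.** Draw $z_j$ uniformly from $[-1,1]$, the other coordinates of $z$ from $\varphi$, and $r$ uniformly from $[0,1]$. Put $y=t-\sigma z$. Run Algorithm 1 twice with sampled opponents, once with the report $ry$ and once with the report $t$. Let $A$ and $A'$ be the bidder's allocations in the two runs, and set

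$$Z=-\frac18+\frac{t_j}4+\frac{1-\tau}\mu\Big(\frac{2\varphi'(z_j)}\sigma\,y\cdot A-A_j'\Big).$$

We have $\mathbb E[y\cdot A\mid z]=G(y)$ and

$$\partial_j\tilde G(t)=\frac1\sigma\int G(t-\sigma z)\,\varphi'(z_j)\prod_{k\ne j}\varphi(z_k)\,dz.$$

So $\bar Z:=\mathbb EZ=\rho_j(t)-\frac12\in[-\frac14,\frac14]$. Also, $|Z|\le B:=10m/(\mu\sigma)$.

**An exact coin.** Draw $Z$ and return heads with probability $(B-Z)/(2B)$. This coin has bias $(B-\bar Z)/(2B)$. The linear factory with $C=2B/(B+\frac12)$ turns it into a coin with bias

$$1-\frac{\rho_j(t)}{B+\frac12}\le1-\frac1{6B}.$$

Exchange heads and tails, and apply the factory again with $C=B+\frac12$. The result has bias $\rho_j(t)\le3/4$. Each factory uses $O(B)$ flips in expectation, so Wald's identity bounds the expected number of draws of $Z$ by $O(B^2)$. ∎

### A.5 Proof of Theorem 5.2

Every allocation returned lies in $X$. If bidder $i$ reports $s$, her interim allocation of item $j$ is exactly

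$$(1-\tau)\alpha_{ij}(s)+\mu\rho_{ij}(s)=\partial_jV_i(s).$$

Her interim payment is therefore

$$s\cdot\nabla V_i(s)-\int_0^1s\cdot\nabla V_i(rs)\,dr=s\cdot\nabla V_i(s)-V_i(s)+V_i(0),\tag{7}$$

which is nonnegative by convexity. With true type $t$, her utility is $V_i(s)+(t-s)\cdot\nabla V_i(s)-V_i(0)$. Convexity shows that this is largest at $s=t$, so the mechanism is BIC. A truthful bidder's realised utility is $t_i\cdot x_i'\ge0$.

Next, $\|\nabla V_i-\nabla F_i\|_\infty\le\tau+\delta\le2\tau$ on $T$. By the left side of (7), revenue and welfare differ from $\mathrm{Rev}(F)$ and $\mathrm{Wel}(F)$ by at most $4nm\tau=nm/\beta\le n\sqrt{m\Delta}$. Proposition 4.2 now gives the loss bound.

Step 1 is executed $n+1$ times, so the cost follows from Propositions 4.1 and 5.1. Finally, for $\varepsilon\le1$ and $\beta=\lceil1/\varepsilon\rceil$, we have $\beta\varepsilon\le2$ and $\Delta\le2m\varepsilon\log(e/\varepsilon)$. ∎

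### A.6 Proof of Theorem 6.1

We first take $n=1$ and bound the expected loss on a random input. A query may reveal the whole lottery chosen by $M$, since this only helps the transformation.

**Parameters.** Put $L=\log(qm/\eta)$ and

$$s=\lfloor m/20\rfloor,\qquad w=10s,\qquad\lambda=3\eta^2,\qquad h=\lambda s/2=0.15\,w\eta^2,$$

$$\theta=\frac\lambda{4m},\qquad N=\lceil q/\theta^2\rceil,\qquad k=\lceil288L\rceil.$$

The hypothesis forces $m\ge10^9$. Direct substitution gives $w\ge m/4$ and

$$N\le\frac{2q}{\theta^2}\le e^{4L},\qquad2e^{-k/72}\le\frac{\theta^2}q,\qquad k\le10^{-4}s,\qquad k\lambda\le10^{-4}\varepsilon.\tag{8}$$

**Menus.** Designate $w$ *main* items and $w$ other items, called *tags*. The remaining items are unused. Let $\psi(\xi)=\xi/4+\xi^2/8$.

An *offer* $(\xi,A,b)$ gives each main item with probability $\xi\in[0,1]$, gives the set $A$ of tags, and costs $w\psi(\xi)+b$. The buyer may add any further tag at price $\lambda$, and does so when its value exceeds $\lambda$.

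For a type $y$, let $v(y)$ be the average value of the main items, and let $\check y(A)=\sum_{j\in A}\min\{y_j,\lambda\}$. Up to a term that does not depend on the offer, her utility is

$$w\big(v(y)\xi-\psi(\xi)\big)+\check y(A)-b.$$

Every menu contains the *standard* offers $(\xi,\emptyset,0)$ and $(\xi,\text{all tags},\lambda s)$ for all $\xi$. It also contains finitely many *personal* offers

$$[S,\xi,d]=(\xi,S,\lambda s-d),\qquad|S|=s,\quad0\le d\le h.$$

We call $d$ the discount. The buyer receives her best offer. Ties are broken by one fixed order on all offers, with standard offers first. Each menu defines an exactly truthful, IR mechanism with payments in $[0,m]$.

If $y$ selects $[S,\xi,d]$, comparison with the two standard offers having the same $\xi$ gives

$$\check y(S)>\lambda s-d\ge\lambda s/2,\qquad\check y(S^c)<d\le\lambda s/2.\tag{9}$$

Complements are taken among the tags. In particular, an offer with $d=0$ is never selected.

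**The random input.** Let $t(v,S)$ be the type with value $v$ for each main item, $\lambda$ for each tag in $S$, and zero elsewhere. Let $\nu$ be the law on $[1/4,1/2]$ with tail

$$H(z):=\Pr(v>z)=\min\{1,1/(4z)\}\quad\text{for }0<z<1/2,$$

and $H(z)=0$ for $z\ge1/2$. Put $\xi(v)=\min\{1,4v-1+\eta\}$.

Draw $v_1,\dots,v_N\sim\nu$ and uniform $s$-sets of tags $S_1,\dots,S_N$, all independently. Let $D$ be uniform on the types $t(v_b,S_b)$, and let $M$ have the personal offers $[S_b,\xi(v_b),h]$, for $b=1,\dots,N$. By symmetry, expected revenues can be computed at the report $t(v_1,S_1)$.

**Step 1: the revenue of $M$.** We have

$$v\xi-\psi(\xi)=2\big(v-\tfrac14\big)^2-\tfrac18\big(\xi-(4v-1)\big)^2.$$

Since $h>w\eta^2/8$, the type $t(v_1,S_1)$ strictly prefers her own personal offer to every standard offer. By (9), she selects another personal offer only if $|S_1\cap S_b|>s/2$ for some $b\ne1$. Hoeffding's inequality for sampling without replacement bounds this probability by $Ne^{-0.32s}\le\eta/1000$.

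Next, $\mathbb E\,\psi(4v-1)=\mathbb E(2v^2-\frac18)=\frac14$. With probability $1/3$ we have $v\le3/8$, and then $\xi(v)=4v-1+\eta$. As $\psi'\ge1/4$ and $\xi(v)\ge4v-1$ always,

$$\mathbb E\,\mathrm{Rev}(M)\ge\frac w4+\frac{w\eta}{12}-\frac{w\eta}{1000}.\tag{10}$$

**Step 2: comparing two runs.** On an admissible input, let $x(t)$ be the transformation's expected allocation, and put $W(t)=\int_0^1t\cdot x(rt)\,dr$. Validity and (1) imply

$$W(t')\ge W(t)+(t'-t)\cdot x(t),\qquad\text{expected payment at }t\ \le\ t\cdot x(t)-W(t).\tag{11}$$

Couple the runs on two admissible inputs with the same report. The first run makes more than $q/\theta$ calls with probability at most $\theta$. Suppose that each of its calls would be answered differently by the second input with probability at most $\theta^2/q$. Then the two allocations agree except with probability $2\theta$. The expected values of $t\cdot x(t)$ differ by at most $2\theta m=\lambda/2$. The same bound holds for $W(t)$ if the condition holds at all reports $rt$.

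From now on, condition on $(v_b,S_b)$ for $b\ge2$. Let $D_0$ be uniform on these $N-1$ types, and let $M_0$ be the mechanism with their personal offers. Let $M_{S,\xi,d}$ be $M_0$ with the offer $[S,\xi,d]$ added. For $v\in[0,1]$, define

$$f_{\xi,d}(v)=\mathbb E_S\big[W(t(v,S))\text{ on the input }(M_{S,\xi,d},D_0)\big].$$

Since $M_{S,\xi,0}=M_0$, the function $f:=f_{\xi,0}$ does not depend on $\xi$. It is nonnegative, and by (11) it is nondecreasing and $w$-Lipschitz.

**Step 3: discounts have little effect.** We claim that, for all $\xi$ and $v$,

$$|f_{\xi,d}(v)-f_{\xi,d'}(v)|\le2k\lambda\qquad\text{whenever }|d-d'|\le\varepsilon.\tag{12}$$

Form $S'$ from $S$ by removing a uniform $k$-set $R\subset S$ and adding a uniform $k$-set $R'\subset S^c$. The pair $(S,S')$ is exchangeable. Define a hybrid mechanism that answers $y$ as $M_{S,\xi,d}$ does if $\check y(S)\ge\check y(S')$, and as $M_{S',\xi,d'}$ does otherwise.

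The offer withheld from $y$ beats the corresponding available offer by at most $|d-d'|$. So the hybrid is $\varepsilon$-BIC and IR, and it forms an admissible input together with $D_0$.

Fix $S$ and a query $y$. Suppose that the hybrid and $M_{S,\xi,d}$ answer $y$ differently. Then $\check y(R)\le\check y(R')$. Also, at least one of $M_{S,\xi,d}$ and $M_{S',\xi,d'}$ selects its added offer, since otherwise both answer as $M_0$ does. By (9) and $k\le s/4$, this requires

$$\check y(S)\ge\lambda s/4,\qquad\check y(S^c)\le3\lambda s/4.$$

These two conditions depend only on $y$ and $S$. Under them, the truncated values lie in $[0,\lambda]$, with mean at least $\lambda/4$ on $S$ and at most $\lambda/12$ on $S^c$. Hoeffding's inequality gives

$$\Pr\big(\check y(R)\le\check y(R')\big)\le\Pr\big(\check y(R)\le k\lambda/6\big)+\Pr\big(\check y(R')\ge k\lambda/6\big)\le2e^{-k/72}.$$

Given $S$, a run on $(M_{S,\xi,d},D_0)$ with report $r\,t(v,S)$ is independent of $(R,R')$. By (8), Step 2 applies. Writing $W^{\mathrm{hyb}}$ for $W$ on the hybrid input, we get

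$$\big|\mathbb E\,W^{\mathrm{hyb}}(t(v,S))-f_{\xi,d}(v)\big|\le\lambda/2.$$

The same argument with $S$ and $S'$ exchanged gives

$$\big|\mathbb E\,W^{\mathrm{hyb}}(t(v,S'))-f_{\xi,d'}(v)\big|\le\lambda/2.$$

By (11), the two values of $W^{\mathrm{hyb}}$ differ by at most $k\lambda$. This proves (12).

Now raise the discount from $0$ to $h$ in $\lceil h/\varepsilon\rceil$ steps. By (12) and (8), for all $\xi$ and $v$,

$$|f_{\xi,h}(v)-f(v)|\le2k\lambda\Big(1+\frac h\varepsilon\Big)=h\Big(\frac{4k}s+\frac{2k\lambda}\varepsilon\Big)\le10^{-4}w\eta^2=:\Xi.\tag{13}$$

**Step 4: the revenue of the transformation.** The distributions $D$ and $D_0$ are within $1/N\le\theta^2/q$ in total variation. By Step 2, replacing $D$ with $D_0$ changes the payment bound in (11) by at most $\lambda$.

Let $\gamma=\eta/20$, $t=t(v_1,S_1)$ and $t'=t((1+\gamma)v_1,S_1)$. The tags are worth at most $\lambda s$, so the first inequality in (11) gives

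$$t\cdot x(t)\le\lambda s+\frac{W(t')-W(t)}\gamma.$$

Average over $S_1$, apply (13) with $\xi=\xi(v_1)$, and then average over $v_1$. The expected payment is at most

$$\lambda(s+1)+\frac{3\Xi}\gamma+\mathbb E_{v\sim\nu}\Big[\frac{f((1+\gamma)v)-f(v)}\gamma-f(v)\Big].$$

The last expectation equals

$$-f(0)+\frac1\gamma\int_0^1f'(z)\Big[H\Big(\frac z{1+\gamma}\Big)-(1+\gamma)H(z)\Big]dz.$$

The bracket is nonpositive for $z<1/2$. It is at most $(1+\gamma)/2$ on $[1/2,(1+\gamma)/2)$, and zero beyond. As $0\le f'\le w$ and $f(0)\ge0$, the expectation is at most $w(1+\gamma)/4$.

Using $\eta\le1/100$, the transformation's expected revenue is therefore at most

$$\frac w4+w\eta\,(0.0125+0.006+0.006).$$

Comparison with (10) shows that the expected loss is at least $w\eta/20\ge\eta m/80$.

**Several bidders.** Draw $n$ independent inputs as above and run them side by side, which is feasible because $X=\{0,1\}^{n\times m}$. Fix the inputs of all bidders except $i$, and simulate their reports. An $n$-bidder transformation then becomes a valid one-bidder transformation with at most $q$ expected calls. It loses at least $\eta m/80$ in expectation on bidder $i$. Summing over $i$ shows that some realisation of the input has loss at least $\eta nm/80$. ∎

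## B Comparison with Cai et al. (2021)

Both transformations use samples from the prior and queries to the given auction, and both are exactly BIC with a bound on expected running time.

Cai et al. match each bidder to a surrogate type and run $M$ on the surrogates. This preserves the distribution of the inputs to $M$. They can therefore treat arbitrary valuations on downward-closed outcome spaces without optimising over $X$, and they need the incentive constraints only on the support of the prior. Their cost is polynomial in the size of that support, which can be $2^m$ even with two possible values per item.

Our transformation uses $M$ only to estimate interim utilities, and computes its own allocations. It needs linear valuations, linear optimisation over $X$, and the $\varepsilon$-BIC property on all of $T$, as in the definition of Gonczarowski and Weinberg (2018). Its exactness also relies on the input being admissible. In return, the size of the support plays no role. By Theorem 6.1, no transformation of polynomial cost in this setting can match the loss $O(n\sqrt{m\varepsilon})$ of the matching-based methods.
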